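# A Tight Description-Length Bound for Product-Aware Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Product-aware rounding reduces the error of a quantized matrix product by consulting the weight block. We determine how much information about the block it needs, allowing unlimited preprocessing and computation.

Let $D\in(0,1)$ be the target mean squared product error, relative to round-to-nearest on uniform offsets. For blocks whose effective row count is large compared with their rank, the necessary and sufficient number of bits per weight is
$$
\Theta\!\left((1-D)^2\log\frac1{D(1-D)}\right).
$$
This rate always lies within $0.255$ bit of $\frac12\log_2(1/D)$. The lower bound is unconditional, applies in every dimension, and holds for all but an exponentially small fraction of Gaussian blocks. Any fixed improvement over round-to-nearest on such a $K\times r$ block therefore needs $\Omega(Kr)$ bits. It also needs $\Omega(Kr/\log K)$ gates, even in a circuit built for that block.

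The main tool is a sharp converse to Babai's nearest-plane bound. The mean squared distance to a lattice is at least one twelfth of the sum of the squared heights of any basis parallelepiped.

## 1. Introduction

A rounding rule can cancel errors in a product only if it knows something about the other factor. Take the row $(0.4,\,0.4)$ on the integer grid. Against the block $(1,1)^\top$, round-to-nearest (RTN) has product error $-0.8$, and rounding the first entry up reduces this to $0.2$. Against $(1,-1)^\top$, RTN is exact and the same change creates error $1$. One bit about the weights decides which choice is right.

Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1] show what full knowledge achieves. For a rank-$r$ block with $K$ rows of norm at most $R$, their algorithm comes within $rR^2/4$ of the smallest squared error. On balanced blocks, the resulting error is an $O(r/K)$ fraction of the RTN error. Their rounder costs more than the product it serves, however, and they ask that a practical kernel amortize this cost [1, Section 8].

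Weights are fixed long before activations arrive, so preprocessing is the natural remedy. We could search offline for a small sketch or circuit tailored to the block, and use only that object at run time. The object need not approximate the weights or help compute the product. It only has to produce good up/down decisions. We ask how small it can be.

Our lower bound studies the second moment $\Sigma$ of a rule's error vector, normalized so that RTN has $\Sigma=I$. A classical entropy bound on $\det\Sigma$ handles small error ratios, but it says nothing above $D=6/(\pi\mathrm e)\approx0.703$. To cover every improvement over RTN, we prove that all rules satisfy $\operatorname{tr}\Sigma^{1/2}\ge K$.

The square root reflects a real phenomenon. A rule can remove a fraction $\gamma$ of its error from most directions by placing large errors in about $\gamma^2K$ directions. The weights must then be described only along those directions. Small gains are therefore much cheaper than quantizing the weights would suggest.

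**Contributions.**

1. **A sharp inequality for rounding errors.** We prove a converse to the nearest-plane bound that is exact for orthogonal bases (Theorem 3.2). It gives $\operatorname{tr}\Sigma^{1/2}\ge K$, and the exponent $1/2$ cannot be lowered.
2. **Lower bound.** A single rule improves on RTN by a fixed factor for only a $2^{-\Omega(Kr)}$ fraction of Gaussian blocks (Theorem 4.2). Meeting the certificate of [1] takes $\frac12\log_2(K/r)-O(1)$ bits per weight when $r\ge\ln K$ (Corollary 4.4).
3. **Matching constructions.** The bound is tight up to an absolute factor at every accuracy, and up to $o(1)$ bits per weight as $D\to0$ (Theorem 5.5). Removing a small fraction $\gamma$ of the RTN error costs $\Theta(\gamma^2\log(1/\gamma))$ bits per weight.

**Organization.** Section 2 defines rules and their description rate. Section 3 constrains the error spectrum, and Section 4 derives the lower bound. Section 5 gives the constructions. Sections 6 and 7 discuss earlier work and limitations.

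## 2. Rounding rules and their descriptions

We use the dynamic setting of [1], with every coordinate active and no clipping offset.

### 2.1 Rules and error ratios

Let $V\in\mathbb R^{K\times r}$ be the step-weighted block. A wider block of rank $r$ takes this form after an isometry of its row space. Write $R$ for the largest row norm and $K_{\rm eff}=\|V\|_F^2/R^2$ for the effective row count.

A *rule* $Q$ is a measurable, possibly randomized, map from offsets $\theta\in[0,1]^K$ to decisions $\chi\in\{0,1\}^K$. Its error vector is $e=\chi-\theta$. We take $\theta$ uniform, as in the synthetic experiments of [1], and define
$$
\Sigma_Q=12\,\mathbb E[ee^\top],\qquad
D_Q(V)=\frac{\mathbb E\|V^\top e\|_2^2}{\|V\|_F^2/12}
=\frac{\operatorname{tr}(V^\top\Sigma_QV)}{\|V\|_F^2}.
$$
The *error ratio* $D_Q(V)$ is the mean error in the dither units of [1]. RTN has ratio one on every block.

The error has a density $f$, given by $f(\chi-\theta)=\Pr[Q(\theta)=\chi]$ and zero outside $[-1,1]^K$. Hence
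$$
0\le f\le1,\qquad \sum_{z\in\mathbb Z^K}f(z-x)=1\quad\text{for almost every }x\in\mathbb R^K. \tag{1}
$$
In particular, $\Sigma_Q$ is positive definite.

### 2.2 The description rate

A preprocessor that passes $L$ bits to the rounder selects one rule from a fixed list of at most $2^L$ rules. The selection may depend arbitrarily on $V$, but it is made before $\theta$ is seen.

Call a rate $\rho$ *achievable* for $D$ if, for every $\varepsilon>0$, there is a $\kappa$ with the following property. For all $K$ and $r$, some list of at most $2^{(\rho+\varepsilon)Kr}$ rules gives ratio at most $D+\varepsilon$ to every $K\times r$ block with $K_{\rm eff}\ge\kappa r$. The *description rate* $\rho(D)$ is the infimum of the achievable rates, in bits per weight. Large $K_{\rm eff}/r$ is the regime in which the certificate of [1] is strong.

One constant will govern high accuracy:
$$
G_*=\inf\{(\det\Sigma_Q)^{1/n}:\ n\ge1,\ Q\text{ a rule on }n\text{ coordinates}\}.
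$$

## 3. Spectral limits of a rounding rule

A rule beats RTN on a block by making $\Sigma_Q$ small on the block's columns. This section limits how many directions can be made small at once. Constants matter here, because we must exclude even a one-percent improvement.

### 3.1 A converse to the nearest-plane bound

Minimizing over a randomly shifted grid is difficult to analyze. Minimizing over the whole line with a random linear term is easy. The first lemma exchanges one for the other.

**Lemma 3.1 (One-coordinate comparison).** *Let $g:\mathbb R\to\mathbb R$ be continuous, with $g(x)/|x|\to\infty$ as $|x|\to\infty$. Let $\theta$ be uniform on $[0,1]$ and $\xi$ uniform on $[-\frac12,\frac12]$. For every $a>0$,*
$$
\mathbb E\min_{x\in\mathbb Z-\theta}g(x)\ \ge\ \mathbb E\min_{x\in\mathbb R}\,[g(x)-2a\xi x]+\frac a6 .
$$

*Proof.* Let $X$ be the smallest minimizer on the left. It is bounded. An interval $I$ meets $\mathbb Z-\theta$ with probability at most $|I|$, so the distribution function $F$ of $X$ is $1$-Lipschitz. We may therefore realize $\xi$ as $F(X)-\frac12$.

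Both $\xi$ and $X-\xi$ are nondecreasing functions of $X$, so their covariance is nonnegative. Since $\mathbb E\xi=0$, this gives $\mathbb E[\xi X]\ge\mathbb E\xi^2=1/12$. Now take expectations in
$$
g(X)\ge\min_{x\in\mathbb R}[g(x)-2a\xi x]+2a\xi X. \qquad\square
$$

The function $g$ need not be convex. It can thus include a minimization over all other coordinates, and we can make the exchange one coordinate at a time.

**Theorem 3.2 (Height inequality).** *For every positive definite $J\in\mathbb R^{K\times K}$ and uniform $\theta\in[0,1]^K$,*
$$
\mathbb E\min_{z\in\mathbb Z^K}(z-\theta)^\top J(z-\theta)\ \ge\ \frac1{12}\sum_{k=1}^K\frac1{(J^{-1})_{kk}}. \tag{2}
$$
*Equality holds when $J$ is diagonal.*

*Proof.* Put $a_k=1/(J^{-1})_{kk}$. Let $\xi_1,\dots,\xi_K$ be uniform on $[-\frac12,\frac12]$, independent of each other and of $\theta$. For $0\le m\le K$, define
$$
H_m=\mathbb E\min\Big\{x^\top Jx-2\sum_{k\le m}a_k\xi_kx_k:\ x_k\in\mathbb R\ (k\le m),\ \ x_k\in\mathbb Z-\theta_k\ (k>m)\Big\}.
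$$
The left side of (2) is $H_0$.

To compare $H_{m-1}$ with $H_m$, condition on $(\xi_k)_{k<m}$ and $(\theta_k)_{k>m}$. Let $g(x_m)$ be the objective of $H_{m-1}$, minimized over all coordinates except $x_m$. Those coordinates range over a fixed closed set. Since $J$ is positive definite, $g$ is continuous and grows quadratically. It depends on neither $\theta_m$ nor $\xi_m$, so Lemma 3.1 gives $H_{m-1}\ge H_m+a_m/6$.

The last minimization is unconstrained. With $w=(a_k\xi_k)_k$,
$$
H_K=-\mathbb E[w^\top J^{-1}w]=-\frac1{12}\sum_ka_k^2(J^{-1})_{kk}=-\frac1{12}\sum_ka_k .
$$
Summing the comparisons gives $H_0\ge(\frac16-\frac1{12})\sum_ka_k$. For diagonal $J$, RTN attains this value. $\square$

**Geometric reading.** Let $J$ be the Gram matrix of a lattice basis $b_1,\dots,b_K$. The left side of (2) is the mean squared distance to the lattice, which we denote by $\mathrm{MSE}$. Together with the error of the nearest-plane algorithm [2], the theorem gives
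$$
\frac1{12}\sum_k\operatorname{dist}\big(b_k,\operatorname{span}_{l\ne k}b_l\big)^2
\ \le\ \mathrm{MSE}\ \le\
\frac1{12}\sum_k\operatorname{dist}\big(b_k,\operatorname{span}_{l<k}b_l\big)^2 .
$$

### 3.2 Three constraints on the error spectrum

**Corollary 3.3 (Error spectrum).** *For every rule on $K$ coordinates, $\Sigma=\Sigma_Q$ satisfies*
$$
\operatorname{tr}\Sigma^{1/2}\ge K,\qquad \Sigma_{kk}\le7,\qquad (\det\Sigma)^{1/K}\ge G_*\ge\frac6{\pi\mathrm e}.
$$

*Proof.* Apply (2) with $J=\Sigma^{-1/2}$, followed by Cauchy–Schwarz:
$$
\operatorname{tr}\Sigma^{1/2}=12\,\mathbb E[e^\top Je]\ge\sum_k\frac1{(\Sigma^{1/2})_{kk}}\ge\frac{K^2}{\operatorname{tr}\Sigma^{1/2}} .
$$
Next, $\mathbb Ee_k^2\le\mathbb E\max(\theta_k,1-\theta_k)^2=7/12$. Finally, $f\le1$ makes the differential entropy of $e$ nonnegative. The Gaussian maximizes entropy for a given second moment, so $\det(2\pi\mathrm e\,\Sigma/12)\ge1$ for every rule in every dimension. $\square$

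## 4. The description lower bound

We now fix a rule and draw the block at random. If each rule serves few blocks, every useful list must be long.

### 4.1 One rule serves few blocks

The following scalar estimate combines the first two constraints of Corollary 3.3.

**Lemma 4.1 (Logarithmic minorant).** *Let $0<s<\frac12$ and $h=\ln\frac1{2s}$. For every real $y$,*
$$
\ln(1+2sy+sy^2)\ge2sy-\frac{s^2y^2}h .
$$

*Proof.* Put $z=sy$, so that the left side is $\ln(1+2z+2\mathrm e^hz^2)$. If $2z\le h$, Taylor's theorem gives $\mathrm e^{2z}\le1+2z+2\mathrm e^hz^2$, and the left side is at least $2z$. If $2z>h$, the left side is at least its value at $z=h/2$, hence at least $h$. Finally, $h\ge2z-z^2/h$ for all $z$. $\square$

**Theorem 4.2 (Description lower bound).** *For $0<D<1$, define*
$$
\rho_-(D)=\max\left\{\frac12\log_2\frac{G_*}D,\ \ \frac{(1-D)^2}{96}\log_2\frac{\mathrm e}{1-D}\right\}.
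$$
*Let $K,r\ge1$, and let $V\in\mathbb R^{K\times r}$ have independent standard Gaussian entries. Every list $\mathcal Q$ of at most $2^L$ rules satisfies*
$$
\Pr\Big[\min_{Q\in\mathcal Q}D_Q(V)\le D\Big]\le2^{\,L-Kr\rho_-(D)} .
$$

*Proof.* By a union bound, it suffices to treat one rule. Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of its matrix $\Sigma$. For every $t>0$ that makes the factors below positive, Markov's inequality gives
$$
\Pr[D_Q(V)\le D]\le\mathbb E\exp\Big(-\frac t2\operatorname{tr}V^\top(\Sigma-DI)V\Big)
=\prod_{j}\big(1+t(\lambda_j-D)\big)^{-r/2}. \tag{3}
$$
At $t=1/D$, the product is $\det(\Sigma/D)^{-r/2}\le(D/G_*)^{Kr/2}$. This proves the bound with the first term of $\rho_-$.

For the second term, put $\gamma=1-D$ and $y_j=\sqrt{\lambda_j}-1$. Corollary 3.3 gives
$$
\sum_jy_j\ge0,\qquad \sum_jy_j^2=\operatorname{tr}\Sigma-K-2\sum_jy_j\le6K .
$$
Take $t=s/(1-s\gamma)$ with $0<s<\frac12$. Then
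$$
1+t(\lambda_j-D)=\frac{1+s(\lambda_j-1)}{1-s\gamma}=\frac{1+2sy_j+sy_j^2}{1-s\gamma}>0 .
$$
Lemma 4.1 and the inequality $-\ln(1-s\gamma)\ge s\gamma$ yield
$$
\frac1K\sum_j\ln\big(1+t(\lambda_j-D)\big)\ge s\gamma-\frac{6s^2}h. \tag{4}
$$
Set $\ell=\ln(\mathrm e/\gamma)$ and $s=\gamma\ell/24$. Since $\gamma\ell\le1$, we have $s\le1/24$. Moreover,
$$
h=\ell-\ln\ell+\ln12-1\ge\ell/2 .
$$
The right side of (4) is therefore at least $\gamma^2\ell/24-\gamma^2\ell/48=\gamma^2\ell/48$. Substitution in (3) gives $\exp(-Kr\gamma^2\ell/96)$, as required. $\square$

For scale, [1] reports a median ratio of $0.010$ at $K=1024$ and $r=16$. Reaching that mean ratio on a Gaussian block requires more than three bits per weight, since $\frac12\log_2\frac{600}{\pi\mathrm e}>3.06$.

**Remark 4.3 (Unit rows).** The balanced blocks of [1] have independent uniform unit rows. For them, the theorem holds with $\rho_-(D')$ in place of $\rho_-(D)$, provided $D'=D+7/r<1$.

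To see this, multiply the rows by independent chi-distributed radii to obtain a Gaussian block $V'$. Each radius has second moment $r$ and variance at most one. If $D_Q(V)\le D$, then
$$
\mathbb E\big[\operatorname{tr}V'^\top(\Sigma-D'I)V'\mid V\big]\le rDK+\operatorname{tr}\Sigma-rD'K\le0 .
$$
By Jensen's inequality, the exponential in (3), formed with $V'$ and $D'$, has conditional mean at least one on this event. The rest of the proof is unchanged.

### 4.2 Consequences for certificates and kernels

A guarantee for every offset also bounds the average error. The theorem therefore applies to the deterministic certificate.

**Corollary 4.4 (Cost of the certificate).** *Suppose that, with probability at least $1/2$ over a Gaussian block, some rule in a list of size $2^L$ comes within $rR^2/4$ of the optimal squared error for every $\theta$. Then*
$$
L\ge\frac{Kr}2\log_2\frac K{r+\ln K}-O(Kr).
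$$

*Proof.* Without clipping, the optimum is at most $rR^2/4$ [1, Corollary 3.4]. A successful rule thus has ratio at most $6rR^2/\|V\|_F^2$. Standard Gaussian estimates give absolute constants $c,C$ such that, with probability at least $3/4$, both $R^2\le C(r+\ln K)$ and $\|V\|_F^2\ge cKr$. The list therefore reaches ratio $O((r+\ln K)/K)$ with probability at least $1/4$. If this ratio is below one, apply Theorem 4.2. Otherwise the claim is trivial. $\square$

A circuit is its own description, so Shannon's counting argument turns the theorem into a bound on work.

**Corollary 4.5 (Block-specific circuits).** *Fix $D\in(0,1)$ and let $r\le K$. Consider fan-in-two Boolean circuits that read random bits and up to $K$ leading binary digits of each offset, with the $K$ outputs counted as gates. With probability $1-2^{-\Omega(Kr)}$ over a Gaussian block, every such circuit with ratio at most $D$ has $\Omega(Kr/\log 2K)$ gates.*

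*Proof.* A circuit with $m\le K^2$ gates uses at most $2m$ random bits. Order its gates with the outputs last. There are then at most $(16(3m+K^2)^2)^m\le(4K)^{4m}$ circuits, and padding includes the smaller ones. Apply Theorem 4.2 with $m=\lfloor cKr/\log_2 4K\rfloor$, where $c=\min\{1,\rho_-(D)/8\}$. $\square$

The product itself takes $Kr$ multiply-adds. A specialized circuit that gains even one percent over RTN thus needs the same order of operations, up to a logarithmic factor.

## 5. Matching constructions

We build a rule in two stages. A *base rule*, which knows nothing about the weights, shapes the error spectrum on groups of $n$ coordinates. Error feedback then cancels the part of the product that the description reveals.

### 5.1 Moving error into one direction

Suppose a group's offsets lie closer to the center of the cube than to any vertex. Rounding the whole group in one direction then leaves a small error plus a multiple of $\mathbf 1$.

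Put $a_k=|\theta_k-\frac12|$ and $Z=\sum_{k=1}^n(a_k-\frac14)$. The *group rule* uses RTN if $Z\ge0$. Otherwise it rounds all $n$ coordinates up or all down, according to a fair coin. The test on $Z$ is the usual decoder for the body-centered cubic lattice [3].

**Lemma 5.1 (Group rule).** *The group rule has*
$$
\Sigma=(1-\gamma_n)I+\tfrac32\mathbf 1\mathbf 1^\top,\qquad \gamma_n=\frac{6\,\mathbb E|Z|}n\ge\frac1{2\sqrt n}.
$$

*Proof.* Write $e=\zeta+\frac\sigma2\mathbf 1$. If $Z\ge0$, then $\zeta$ is the RTN error and $\sigma=0$. Otherwise $\zeta=\frac12\mathbf 1-\theta$ and $\sigma=\pm1$ is the coin. Given $(a_k)$, the signs of the $\zeta_k$ are fair and independent of each other and of $\sigma$. All cross terms therefore vanish. The $a_k$ are uniform on $[0,\frac12]$, so $Z$ is symmetric and $\mathbb E\sigma^2=\frac12$.

Let $A=\sum_k(\frac12-a_k)^2$ and $B=\sum_ka_k^2$. Both have mean $n/12$, and $B-A=Z$. Hence
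$$
\mathbb E\|\zeta\|_2^2=\mathbb E\min(A,B)=\frac n{12}-\frac{\mathbb E|Z|}2 .
$$
Symmetry among the coordinates gives the formula for $\Sigma$. Finally, $\mathbb EZ^2=n/48$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt n/12$. $\square$

This example shows that the square root in Corollary 3.3 is critical. For fixed $0<p<\frac12$ and large $n$, it has $\operatorname{tr}\Sigma^p\le n-p\sqrt n/2+(3n)^p<n$.

**Remark 5.2 (An explicit reduced-cost rounder).** Suppose $n$ divides $K$, and store only the sum $g_i$ of the rows in each group. For the groups with $Z<0$, replace the coins by running the algorithm of [1] on the rows $g_i$ with offsets $\frac12$. This gives $\|\frac12\sum_i\sigma_ig_i\|_2^2\le rn^2R^2/4$. The signs $\sigma_i$ depend on $\theta$ only through $(a_k)$, so the cross terms still vanish. The ratio is at most
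$$
1-\frac1{2\sqrt n}+\frac{3n^2r}{K_{\rm eff}} .
$$
The work is $O(K)$ plus one call of that algorithm on at most $K/n$ rows.

### 5.2 Cancelling a described block

Feedback shifts the offsets seen by the base rule. To keep the decisions in $\{0,1\}$, the base rule needs a little slack. Call a rule on $n$ coordinates *regular* if, for some $\eta>0$, its error density is even, vanishes outside $[-1+\eta,1-\eta]^n$, and is bounded away from zero on that cube.

Every $\Sigma_Q$ is a limit of the matrices of regular rules. First, use RTN whenever some offset is within $\eta$ of an endpoint. Second, with probability $\eta$, choose uniformly among the decisions with $\|\chi-\theta\|_\infty\le1-\eta$. Together these changes alter the output with probability at most $(2n+1)\eta$. Third, on a fair coin, replace the resulting rule $Q'(\theta)$ by $\mathbf 1-Q'(\mathbf 1-\theta)$. This makes the density even and preserves its second moment.

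**Lemma 5.3 (Clipped feedback).** *Fix a regular rule on $n$ coordinates with matrix $\Sigma_0$. Let $n$ divide $K$, and let $S$ be block diagonal with blocks $\Sigma_0^{1/2}$. Let $U\in\mathbb R^{K\times r}$ have row norms at most $R>0$, and let $0<\delta\le1$. There is a rule, depending only on these data, such that every $V\in\mathbb R^{K\times r}$ satisfies*
$$
\sqrt{12\,\mathbb E\|V^\top e\|_2^2}\le\sqrt{1+\delta}\,\|S(V-U)\|_F+CR\sqrt{r/\delta}+C\sqrt\delta\,\|V\|_F .
$$
*The constant $C$ depends only on the base rule.*

*Proof.* *The feedback matrix.* Set
$$
W=SU,\qquad \tau=n\|\Sigma_0\|R^2/\delta,\qquad J=I+WW^\top/\tau .
$$
Each $n\times n$ diagonal block of $J$ is at most $(1+\delta)I$. Block elimination gives a block lower-triangular $T$, with identity diagonal blocks, such that $T^\top JT$ is block diagonal. Its blocks are Schur complements, so they are also at most $(1+\delta)I$. Consequently,
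$$
TT^\top\preceq(1+\delta)J^{-1}\preceq(1+\delta)I. \tag{5}
$$
Put $N=S(T-I)S^{-1}$. It is strictly block lower triangular, and $\|N\|\le3\|S\|\|S^{-1}\|$.

*The rule.* Process the groups in order, producing a vector $\xi\in\mathbb R^K$. Let $u=N\xi$, and let $\bar u$ be $u$ clipped entrywise to $[-\eta,\eta]$. The part $\bar u^{(i)}$ in group $i$ depends only on earlier groups. Using (1) for the base density $f$, draw $\chi^{(i)}\in\mathbb Z^n$ with probability $f(\chi^{(i)}-\theta^{(i)}-\bar u^{(i)})$. Set
$$
\xi^{(i)}=\chi^{(i)}-\theta^{(i)}-\bar u^{(i)} .
$$
Given the past, $\theta^{(i)}+\bar u^{(i)}$ is uniform on a unit cube, so $\xi^{(i)}$ has density $f$. The groups of $\xi$ are therefore independent and symmetric, with $12\,\mathbb E[\xi\xi^\top]=S^2$. The error $e=\xi+\bar u$ satisfies $\|e\|_\infty\le1$, so $\chi\in\{0,1\}^K$ almost surely.

*The linear part.* We have $\xi+u=STS^{-1}\xi$. By (5),
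$$
12\,\mathbb E[(\xi+u)(\xi+u)^\top]\preceq(1+\delta)SJ^{-1}S. \tag{6}
$$
Write $SV=S(V-U)+W$. Since $J^{-1}\preceq I$ and $W^\top J^{-1}W\preceq\tau I_r$,
$$
\sqrt{12\,\mathbb E\|V^\top(\xi+u)\|_2^2}\le\sqrt{1+\delta}\,\big(\|S(V-U)\|_F+\sqrt{r\tau}\big). \tag{7}
$$

*The clipped part.* The variables $u_k$ and $\xi_k$ are independent and centered. The diagonal of (6) thus gives $12\,\mathbb Eu_k^2\le\delta(S^2)_{kk}\le7\delta$, and hence $\Pr[|u_k|>\eta]\le\delta/\eta^2$.

The base density is bounded above and below on a cube, so it satisfies a Poincaré inequality with some constant $C_P$. The product law of $\xi$ satisfies it with the same constant [4, Chapter 4]. For $v\in\mathbb R^K$, the function $\xi\mapsto\langle v,u-\bar u\rangle$ is Lipschitz and odd, so it has mean zero. Its gradient is $N^\top(v_k\mathbf 1_{|u_k|>\eta})_k$ almost everywhere. Therefore
$$
\mathbb E\langle v,u-\bar u\rangle^2\le C_P\|N\|^2\eta^{-2}\,\delta\,\|v\|_2^2 .
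$$
Sum this over the columns of $V$. Since $e=(\xi+u)-(u-\bar u)$, the triangle inequality and (7) finish the proof. $\square$

### 5.3 The optimal rate

It remains to describe $V$ in the norm $\|S\,\cdot\|_F$. Directions in which the base rule already has error at most $D$ require no description.

**Theorem 5.4 (Rate of a base rule).** *Let $Q$ be any rule on $n$ coordinates, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_Q$. Then*
$$
\rho(D)\le\frac1{2n}\sum_{j=1}^n\log_2\max\{1,\lambda_j/D\}. \tag{8}
$$

*Proof.* The right side is continuous in $\Sigma_Q$, so assume $Q$ is regular. We may also assume that $n$ divides $K$, by adding zero rows with internally drawn offsets. Since $K\ge K_{\rm eff}\ge\kappa$, this changes the rate by $o(1)$ as $\kappa\to\infty$. Normalize $\|V\|_F=1$. The rows then have norm at most $(\kappa r)^{-1/2}$.

The space $\mathbb R^{K\times r}$ splits into $n$ orthogonal subspaces of dimension $m=Kr/n$, with $S^2$ acting as $\lambda_j$ on the $j$th. Round the norm of the $j$th component of $V$ up to a positive multiple $t_j$ of $\delta$. Then $\|t\|_2\le1+\delta\sqrt n$, and there are at most $(1+1/\delta)^n$ possible vectors $t$.

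If $\lambda_j\le D$, approximate the $j$th component by zero. Otherwise approximate it to within $t_j\sqrt{D/\lambda_j}$, using a covering of the ball of radius $t_j$. By Rogers' theorem [5], for $m\ge9$ a ball of radius $x>1$ in $\mathbb R^m$ is covered by $O(m^{5/2}x^m)$ unit balls. We obtain a fixed family of at most
$$
(1+1/\delta)^n\,O(m^{5/2})^n\prod_j\max\{1,\lambda_j/D\}^{m/2}
$$
matrices $U$, one of which satisfies $\|S(V-U)\|_F\le\sqrt D\,(1+\delta\sqrt n)$.

Project each $U$, in the norm $\|S\,\cdot\|_F$, onto the convex set of matrices with row norms at most $(\kappa r)^{-1/2}$. This set contains $V$, so the distance to $V$ does not increase. List the rules that Lemma 5.3 assigns to the projected matrices. One of them has error ratio at most
$$
\Big(\sqrt{(1+\delta)D}\,(1+\delta\sqrt n)+C(\delta\kappa)^{-1/2}+C\sqrt\delta\Big)^2 .
$$
Choose $\delta$ small and then $\kappa$ large. The ratio is then at most $D+\varepsilon$. Since $m\ge\kappa/n$, the rate is at most the right side of (8) plus $\varepsilon$. $\square$

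Different base rules now match the lower bound in different ranges.

**Theorem 5.5 (Description rate of product-aware rounding).**

*(a) For every $D\in(0,1)$,*
$$
\tfrac12\log_2(1/D)-0.255\le\rho(D)\le\tfrac12\log_2(1/D).
$$

*(b) For every $\gamma\in(0,\frac12]$,*
$$
\tfrac1{96}\gamma^2\log_2(\mathrm e/\gamma)\le\rho(1-\gamma)\le8\gamma^2\log_2(1/\gamma).
$$

*(c) As $D\to0$, we have $\rho(D)=\frac12\log_2(G_*/D)+o(1)$, where $\frac6{\pi\mathrm e}\le G_*\le\frac5{3\sqrt3}<1$.*

*In particular, $\rho(D)=\Theta\big((1-D)^2\log\frac1{D(1-D)}\big)$ uniformly on $(0,1)$.*

*Proof.* For Gaussian blocks, $K_{\rm eff}/r\to\infty$ in probability whenever $K/r\to\infty$. Theorem 4.2 and the continuity of $\rho_-$ therefore give $\rho\ge\rho_-$. This proves all the lower bounds, since $\frac12\log_2(\pi\mathrm e/6)<0.255$.

For (a), apply (8) to RTN.

For (b), use the group rule with $n=\lfloor1/(4\gamma^2)\rfloor\ge1/(8\gamma^2)$, so that $\gamma_n\ge\gamma$. All eigenvalues but one are at most $D=1-\gamma$. The last is at most $D+3n/2\le4nD$. Thus (8) is at most $\frac1{2n}\log_2(4n)\le8\gamma^2\log_2(1/\gamma)$.

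For (c), fix any rule. Once $D$ is below its smallest eigenvalue, (8) equals $\frac12\log_2((\det\Sigma_Q)^{1/n}/D)$. Taking the infimum over rules proves the expansion.

To bound $G_*$, use nearest-point rounding for the hexagonal Gram matrix $J=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. The basis rhombus consists of two equilateral triangles, so the nearest lattice point is one of its vertices and the rule is admissible. The Voronoi hexagon has second moment $5/72$ in every direction. Hence $\Sigma=\frac56J^{-1}$ and $(\det\Sigma)^{1/2}=5/(3\sqrt3)$.

The final statement follows from (a) for $D\le\frac12$ and from (b) for $D\ge\frac12$. $\square$

## 6. Related work

The results connect rounding algorithms with lattice quantization and with coding under side information.

**Product-aware rounding.** The setting, the dither normalization, and the certificate come from [1]. The hardness results there concern finding optimal or nearly optimal decisions, and are conditional on $\mathrm P\ne\mathrm{NP}$. White and Singal [6] likewise prove NP-hardness for choosing an optimal inner-product-aware rounding distribution. Theorem 4.2 is unconditional and applies at accuracies that are easy to reach in polynomial time. We know of no earlier lower bound on the description of such a rounder.

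**Lattice second moments.** The entropy bound in Corollary 3.3 and its $0.255$-bit gap are classical [3, 7]. That bound gives only $\operatorname{tr}\Sigma^{1/2}\ge0.838K$. Milman [8] bounds the largest covariance eigenvalue of a Voronoi cell from below through the shortest dual vector. Theorem 3.2 adds the contributions of a whole, possibly non-orthogonal, dual basis with no loss in the constant. We have not found it in the literature. Its coordinate-by-coordinate replacement follows the pattern of the Rademacher contraction principle [9], with a monotone coupling supplying the one-dimensional step.

**Knowledge of the distortion metric.** Martinian, Wornell, and Zamir [10] study quantization when only the encoder knows the metric. Harbuzova, Ordentlich, and Polyanskiy [11] show that, for a Gaussian source and quadratic metrics, this costs at most $0.11$ bit per coordinate. Those results count bits in the quantized output. We fix the output grid and count the bits that the encoder holds about the metric. Our union bound resembles the spherical-cap bounds for finite-rate beamforming feedback [12]. Here each codeword is an arbitrary nonlinear rule, which is why Section 3 is needed.

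**Error feedback.** The triangular feedback in Lemma 5.3 is a block form of the nearest-plane algorithm [2], which also underlies GPTQ [13]. The damped metric $I+WW^\top/\tau$ plays the same role as in the Gram–Schmidt walk design [14]. The lemma adds an arbitrary base rule and controls the clipping needed for adjacent-level decisions.

## 7. Limitations and open problems

The lower bound is exact about what it counts, namely the block-dependent information available to the rounder.

**Offsets and asymptotics.** Theorem 4.2 holds in every dimension and transfers to guarantees over all offsets. It does not cover structured, non-uniform activation distributions. Theorem 5.4 uses uniform offsets, large $K_{\rm eff}/r$, and a nonconstructive covering. Remark 5.2 is explicit, but we have not implemented it.

**Open Problem 7.1 (Exact constants).** What is $G_*$? Theorem 5.5 places it between $0.702$ and $0.963$. Does $\rho(1-\gamma)/(\gamma^2\log_2(1/\gamma))$ converge as $\gamma\to0$?

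**Open Problem 7.2 (Adaptive memory access).** For a kernel with a fixed access pattern, Theorem 4.2 bounds the bits read per row. A kernel could instead store a large table and read a part chosen by $\theta$. With polynomial storage and $r=K^{\Omega(1)}$, can it gain a fixed factor over RTN on Gaussian blocks while reading only $(Kr)^{1-\Omega(1)}$ bits?

## 8. Conclusion

Preprocessing cannot compress a product-aware rounder to a vanishing number of bits per weight while keeping a fixed gain. At high accuracy, each further factor of four in squared error costs one bit per weight. Near RTN, a gain $\gamma$ costs $\Theta(\gamma^2\log(1/\gamma))$ bits per weight, because error can first be moved into a few directions. A kernel that avoids these costs must exploit structure in the weights or activations, or use data-dependent access to its stored description.
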